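# Adaptive versus Fixed Kernels in Three-Layer Neural Networks: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Jegelka and Kelner bound the risk of three-layer ReLU networks by a complexity measure that optimizes over a family of kernels. We ask how much data this freedom saves. Consider the estimator that attains their measure, with inputs uniform on the sphere or the hypercube. In every dimension and for all labels, its risk with $n$ samples is matched, up to a factor of four, by ridge regression with one fixed tangent kernel and $O(n^{4/3}\log n)$ samples. No kernel method achieves a smaller exponent. For the analogous model with $m$ hidden layers the optimal exponent is $2m/(m+1)$, which separates every depth from all smaller ones. For arbitrary input distributions the optimal exponent is $2$.

## 1 INTRODUCTION

A wide network trained near its initialization behaves like regression with the Neural Tangent Kernel (NTK) (Jacot et al., 2018) and inherits the guarantees of a fixed kernel (Arora et al., 2019). Gatmiry, Jegelka & Kelner (2022), henceforth GJK, study a regime of three-layer networks in which the activation patterns stay essentially frozen but the two trained layers multiply each other. The first layer selects a kernel from a family $\mathcal K$, and the second regresses with it. Their risk bound scales with $\|f\|_\zeta$, the least RKHS norm of $f$ over $\mathcal K$, and improves on the two-layer NTK bound.

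A comparison of two upper bounds does not show what the choice of kernel is worth. Another fixed kernel might satisfy the same bound, and the adaptive estimator might do much better than its bound. Both turn out to happen, so we compare actual risks. *If the adaptive estimator reaches some risk with $n$ samples, how many samples does a fixed kernel need to reach it?* GJK also express the hope that deeper versions of their analysis lead to depth separations. *Does the answer grow with depth?*

We answer both questions for the function-space problem that defines their complexity measure:

- One fixed kernel, the tangent kernel of the first-layer weights, meets the GJK bound in expectation on every distribution. It also matches every power-law learning curve of the adaptive estimator that is slower than $1/n$.

- For uniform inputs, $O(n^{4/3}\log n)$ samples always suffice for this kernel. There is no assumption on the target, the constants do not depend on the dimension, and a version holds at every stationary point of the training objective.

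- The exponent $4/3$ is optimal among all kernel methods. With $m$ hidden layers it becomes $2m/(m+1)$, and the upper and lower bounds together give a strict depth hierarchy. Without an assumption on the inputs it becomes $2$.

**Further related work.** The closest separations concern quadratic Taylor models of wide networks, which save powers of the dimension on low-rank polynomials (Bai & Lee, 2020; Chen et al., 2020; Nichani et al., 2022). These results exhibit an advantage on chosen targets and do not bound it over all targets. In the converse direction, Zhang et al. (2016) embed norm-bounded networks in a fixed RKHS, and Malach et al. (2021) study when successful gradient training forces the tangent kernel to learn weakly. In our setting, an embedding argument gives only the exponent $2$. Parkinson et al. (2024) compare the sample complexities of norm-bounded networks of depths two and three. In the kernel regime, depth essentially leaves the RKHS unchanged (Bietti & Bach, 2021). Much larger separations are known outside the frozen regime (Barzilai, 2026; Ren et al., 2026). We know of no earlier lower bound separating the $\zeta$-norm estimator from kernel methods, or determination of its largest advantage.

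Our proofs borrow leave-one-out analysis of ridge regression (see Mourtada & Rosasco, 2022), follow-the-leader telescoping (Kalai & Vempala, 2005), source conditions and rate doubling (Burger & Osher, 2004; Schaback, 1999), and dimension counting (Kamath et al., 2020).

## 2 SETUP AND THE PRODUCT KERNEL

Samples $(x_i,y_i)$ are i.i.d. with $\mathbb Ey^2<\infty$. Inputs have law $\mu$ on the unit sphere of $\mathbb R^d$, $d\ge3$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. We call $\mu$ *uniform* if it is uniform on the sphere or on the cube $\{\pm d^{-1/2}\}^d$. As in GJK, risks include the label noise:

$$R(f)=\mathbb E(y-f(x))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$

For $z=\langle x,x'\rangle$, let $F_2(z)=\frac14+\frac{\arcsin z}{2\pi}$ and $F_3(z)=\frac{\sqrt{1-z^2}}{2\pi}+zF_2(z)$. Fix the number $m\ge2$ of hidden layers, and define

$$K_1(z)=zF_2(z),\qquad K_l=F_2\circ(2F_3)^{\circ(l-1)}\ \ (l\ge2),\qquad \Theta=K_1K_2\cdots K_m .$$

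Here $K_1$ and $K_2$ are the kernels $H^\infty$ and $K^\infty$ of GJK. Up to scale, $\Theta$ is the NTK of the first-layer weights.

Each $K_l(z)=\sum_pc_{l,p}z^p$ has nonnegative coefficients, and $K_l(1)=\frac12$. We have $c_{1,p}>0$ exactly when $p=1$ or $p\ge2$ is even. For $l\ge2$ all $c_{l,p}$ are positive, because the iterates of $2F_3$ have positive constant and linear terms and $F_2$ has infinitely many positive coefficients.

### 2.1 THE ADAPTIVE ESTIMATOR AND ITS COMPETITORS

A *network* is a tuple $V=(V_1,\dots,V_m)$, where $V_l$ is a $w_l\times w_{l-1}$ matrix with entries in the RKHS of $K_l$. We require $w_0=w_m=1$ and allow any other finite widths. Let $\|V_l\|^2$ be the sum of the squared RKHS norms of the entries, and set

$$f_V(x)=V_m(x)\cdots V_1(x),\qquad \rho(V)=\prod_l\|V_l\|,\qquad \mathcal L_\lambda(V)=nR_n(f_V)+\lambda\rho(V)^2 .$$

Write $\|f\|_\zeta=\inf\{\rho(V):f_V=f\}$. For $m=2$ this is the norm of GJK. Indeed, their kernels are $K_2(x,x')\sum_jg_j(x)g_j(x')$ with $\sum_j\|g_j\|^2_{K_1}\le1$, and the squared norm of $f$ for such a kernel is $\min\{\sum_j\|h_j\|_{K_2}^2:f=\sum_jg_jh_j\}$. Their complexity measure is therefore

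$$\Im=2\min_V\mathcal L_{\varpi/2}(V),$$

where $\varpi$ is a logarithmic factor that we take to be at least $2$. The case $m>2$ is our extension.

The *adaptive estimator* $\hat f_n$ is $f_V$ for any measurable choice of minimizer of $\mathcal L_\lambda$. The *fixed estimator* $\bar f_n$ minimizes $nR_n(f)+\|f\|_\Theta^2$. Both are zero for $n=0$. Their learning curves are

$$\epsilon_n=\mathbb ER(\hat f_n),\qquad \bar\epsilon_n=\mathbb ER(\bar f_n).$$

A *kernel method* chooses a kernel $Q$ using $\mu$ and the inputs, but not the labels. It then uses the labels in any way to return a function in the span of the $Q(x_i,\cdot)$.

Our results concern $\mathcal L_\lambda$. We do not analyze SGD on a finite network, and we claim no efficient minimization algorithm for $m>2$.

## 3 THE VALUE OF ADAPTIVITY IN SAMPLES

### 3.1 SIMULATION BY A FIXED KERNEL

**Theorem 1** *For every distribution, $\lambda\ge1$ and $n\ge1$,*

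$$\bar\epsilon_{n-1}\le\frac2n\,\mathbb E\min_V\mathcal L_\lambda(V)\le\frac2n\sum_{j=0}^{n-1}\epsilon_j .$$

For $m=2$ and $\lambda=\varpi/2$, the middle term is $\mathbb E\Im/n$, the expected leading term of the GJK bound. That bound therefore cannot certify an advantage over $\Theta$. Moreover, if $\epsilon_j\le A(j+1)^{-s}$ for all $j$, with $0\le s<1$, then $\bar\epsilon_{n-1}\le\frac{2A}{1-s}n^{-s}$. Our main upper bound also covers faster learning curves.

**Theorem 2** *There is a constant $C$, depending only on $m$, with the following property. Let $\mu$ be uniform, $n\ge2$ and*

$$M\ge C\,n^{2m/(m+1)}\log n .$$

*With probability at least $1-\frac1{4n}$ over the $n$ samples, for every $\lambda>0$, every stationary point $V$ of $\mathcal L_\lambda$ of any widths satisfies*

$$\bar\epsilon_M\le2R(f_V)+R_n(f_V)/\lambda^2. \tag{1}$$

*Moreover, $\bar\epsilon_M\le4\epsilon_n$ for every $\lambda\ge1$.*

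### 3.2 COMPARISON WITH ALL KERNEL METHODS

**Theorem 3** *Fix $m\ge2$ and an odd integer $a\ge1$, and let $k=ma+1$. There are constants $c,C>0$ such that, for all large $d$ and either uniform $\mu$, some $f^\circ$ with $\|f^\circ\|_\zeta\le1$ has the following properties. Let $y=f^\circ(\pi x)$, where $\pi$ is a signed permutation of the coordinates.*

*(i) For every $\pi$, $\lambda\ge1$ and $n\ge2$, we have $\epsilon_n\le C\lambda^2d^{a+1}(\log n)^2/n^2$.*

*(ii) Every kernel method with at most $\frac12\binom dk$ samples has expected risk at least $cd^{-k}$, on average over $\pi$.*

For polylogarithmic $\lambda$, the adaptive estimator goes below risk $cd^{-k}/5$ with $\tilde O(d^{(k+a+1)/2})$ samples, while kernel methods need $\Omega(d^k)$ even to go below $cd^{-k}$. As $a\to\infty$,

$$\frac{2k}{k+a+1}\longrightarrow\frac{2m}{m+1}.$$

So the exponent in Theorem 2 cannot be lowered, whichever kernel method replaces $\bar f$.

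### 3.3 DEPTH SEPARATION

Read in reverse, Theorem 2 turns lower bounds for kernels into lower bounds for shallower networks.

**Corollary 3.1** *Let $2\le m'<m$, and take the target $f^\circ$ of Theorem 3 for depth $m$. If the depth-$m'$ adaptive estimator, with any $\lambda\ge1$, has $\epsilon_n\le cd^{-k}/5$ for some $n\ge2$, then $n=\tilde\Omega(d^{(k+k/m')/2})$.*

This exceeds the sample size that suffices at depth $m$ by a factor $\tilde\Omega(d^{(a/m'-1)/2})$. One extra layer can thus save an arbitrarily large power of $d$.

### 3.4 ARBITRARY INPUT DISTRIBUTIONS

**Theorem 4** *(i) For every distribution and $M\ge2n^2$, inequality (1) holds at every stationary point, and $\bar\epsilon_M\le3\epsilon_n$ for $\lambda\ge1$.*

*(ii) In dimension $d=3$ there are three targets and constants $c,C>0$ as follows. For every $M\ge2$ there is an input law under which $\epsilon_n\le C\lambda^2(\log n)^2/n^2$ for each target, all $n\ge2$ and all $\lambda\ge1$, while every kernel method with $M$ samples has expected risk at least $c/M$ on one of the targets.*

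**Remark 1** *The range $\lambda\ge1$ is the one relevant to $\Im$, and we do not determine the optimal exponent as $\lambda\to0$. At fixed accuracy, however, small penalties gain little. Suppose, as GJK do, that $|y|\le B$ and the Gram matrix of $K_1$ has least eigenvalue at least $\lambda_0$. Interpolate with $V_1$ and put the constant $1$, of norm at most $2$, in the other layers. This shows that every minimizer has $\rho^2\le4^{m-1}nB^2/\lambda_0$. Lemmas 1 and 2 then give $\bar\epsilon_M\le2R(\hat f_n)+4^mnB^2/(\lambda_0M)$ for every $\lambda>0$.*

## 4 HIGH LEVEL IDEA OF THE ANALYSIS

This section is informal; complete proofs are in the appendix.

**Why the fixed kernel catches up.** Take $\lambda=1$ and a stationary point with risk and training error about $\epsilon$. Each layer is a combination of kernel sections weighted by the residuals, so small residuals force the layer to be smooth. Discarding eigenvalues below $t$ in every layer changes the network by only $n^2\epsilon t$ in squared $\Theta$-norm. Ridge regression learns this discarded part to accuracy $\epsilon$ from $n^2t$ samples. The retained part lies in eigenspaces of $\Theta$ with eigenvalues at least $t^m$, which become visible at $t^{-m}$ samples. Balancing the two gives $n^{2m/(m+1)}$.

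**Why it cannot do so sooner.** The adaptive estimator multiplies what it learns. We construct a target whose $m$ factors are determined by its components of degree at most $a+1$. Their product contains a monomial of degree $ma+1$, which the estimator obtains without searching for it. A kernel method must allow for all $\binom d{ma+1}$ candidates.

# A APPENDIX

Constants $c,C$ may change between lines. They depend only on $m$, and in A.5 also on $a$.

## A.1 BASIC TOOLS

We use the feature maps $\phi_l(x)=\big(\sqrt{c_{l,|\alpha|}\,|\alpha|!/\alpha!}\;x^\alpha\big)_{\alpha\in\mathbb N^d}\in\ell^2$ of $K_l$, and $\Phi=\phi_1\otimes\cdots\otimes\phi_m$ of $\Theta$. The RKHS norm of a function is the least norm of a coefficient vector representing it. A *product tensor* has the form $v_1\otimes\cdots\otimes v_m$.

**Lemma 1** *Every network can be written $f_V=\langle T,\Phi(\cdot)\rangle$, where $T$ is a finite sum of product tensors whose norms add up to at most $\rho(V)$. In particular, $\|f_V\|_\Theta\le\|T\|\le\rho(V)$. The minimum of $\mathcal L_\lambda$ is attained.*

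**Proof of Lemma 1**

Represent each entry by its shortest coefficient vector and expand the matrix product. The norms of the resulting product tensors add up to $N_m\cdots N_1$, where $N_l$ is the matrix of norms of the entries of $V_l$. This is at most $\prod_l\|N_l\|_F=\rho(V)$.

For existence, project each entry onto the span of the $K_l(x_i,\cdot)$. Then compress each $\mathbb R^{w_l}$, $0<l<m$, to the span of the $n$ vectors $V_l(x_i)\cdots V_1(x_i)$. Training values are preserved and $\rho$ does not increase. After rescaling the layers to have equal norms, the problem is continuous and coercive in finite dimension. ∎

**Lemma 2** *For every distribution and $n\ge1$,*

$$\bar\epsilon_{n-1}\le\frac{25}{16n}\,\mathbb E\min_f\{nR_n(f)+\|f\|_\Theta^2\}\le\frac{25}{16}\inf_f\Big\{R(f)+\frac{\|f\|_\Theta^2}n\Big\}.$$

**Proof of Lemma 2**

Let $G$ be the Gram matrix of $\Theta$ and $h_i=[G(G+I)^{-1}]_{ii}$. By the Sherman–Morrison formula, the residual of $\bar f_n$ at sample $i$ is $1-h_i$ times the residual of the fit that omits this sample. Jensen's inequality and $G_{ii}\le\frac14$ give $h_i\le G_{ii}/(G_{ii}+1)\le\frac15$. By exchangeability, $\bar\epsilon_{n-1}\le\frac{25}{16}\mathbb ER_n(\bar f_n)$. Both claims follow. ∎

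For a kernel $K\in\{K_1,\dots,K_m,\Theta\}$, write $k_x=K(x,\cdot)$. On its RKHS define

$$\Sigma=\mathbb E\,k_x\otimes k_x,\qquad S=\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad Z_n=\|\Sigma^{1/2}(S+I)^{-1}\Sigma^{1/2}\| .$$

Then $Z_n$ is the least constant with $\Sigma\preceq Z_n(S+I)$. After the next lemma, $\Sigma_l,S_l$ refer to $K_l$, and $\Sigma,S,Z_n$ refer to $\Theta$.

**Lemma 3** *Let $\delta\in(0,1)$ and $\beta=32\log(4n/\delta)$. With probability at least $1-\delta$,*

$$S\preceq2n\Sigma+\beta I\qquad\text{and}\qquad n\Sigma\preceq2S+\beta I .$$

*Consequently, $\mathbb EZ_n^2\le C(\log n)^2/n^2$ for $n\ge2$.*

**Proof of Lemma 3**

We use Theorem 4 of Hsu et al. (2011) in the following form. Suppose independent centered symmetric matrices satisfy $\|X_i\|\le b$, $\|\sum_i\mathbb EX_i^2\|\le v$ and $\operatorname{tr}\sum_i\mathbb EX_i^2\le vr$. Then, for $s\ge2.6$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>\sqrt{2vs}+bs/3\Big)\le re^{-s/2}.$$

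Let $\xi_i=(n\Sigma+\beta I)^{-1/2}k_{x_i}$ and $X_i=\pm(\xi_i\otimes\xi_i-\mathbb E\,\xi_i\otimes\xi_i)$. Since $\|\xi_i\|^2\le1/\beta$ and $n\,\mathbb E\,\xi_i\otimes\xi_i\preceq I$, we may take $b=v=1/\beta$ and $r=n$. With $s=\beta/16$, the threshold is below $\frac12$ and each sign fails with probability at most $\delta/4$. The bound passes to infinite dimension through increasing finite-dimensional compressions. Thus $\pm(S-n\Sigma)\preceq\frac12(n\Sigma+\beta I)$, which gives both inequalities.

On this event $Z_n\le\beta/n$, and always $Z_n\le1$. Take $\delta=n^{-2}$. ∎

Let $\mathcal E_t(K)\subset L^2(\mu)$ be the span of the eigenfunctions of the integral operator of $K$ with eigenvalue at least $t>0$.

**Lemma 4** *If $\mu$ is uniform and $g_l\in\mathcal E_t(K_l)$ for each $l$, then $g_1\cdots g_m\in\mathcal E_{t^m}(\Theta)$.*

**Proof of Lemma 4**

On the cube, $K_l(x,x')=\sum_\chi\hat K_l(\chi)\chi(x)\chi(x')$, where $\chi$ runs over the Walsh characters and $\hat K_l\ge0$. Multiplying these expansions gives $\hat\Theta(\chi_1\cdots\chi_m)\ge\prod_l\hat K_l(\chi_l)$, which proves the claim.

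On the sphere, $K_l=\sum_j\hat K_l(j)Y_j$, where the polynomial $Y_j(z)$ is the reproducing kernel of the harmonics of degree $j$. By the Gegenbauer expansion of a power (NIST Digital Library of Mathematical Functions, 18.18.17), the eigenvalue of $z^p$ on degree $j$ is

$$\frac{p!}{2^p\,i!\,(d/2)_{j+i}}\qquad\text{if }p=j+2i,\ i\in\{0,1,\dots\},$$

and zero otherwise. Here $(\cdot)_j$ is the rising factorial.

For $j\ge2$, replacing $(j,i)$ by $(j-2,i+1)$ multiplies this eigenvalue by $(d/2+j+i-1)/(i+1)\ge1$. Hence $\hat\Theta(j-2)\ge\hat\Theta(j)$.

The case $i=0$ shows that $Y_j$ has leading coefficient $\ell_j=\prod_{r=1}^j(2+(d-2)/r)$. The factors decrease in $r$, so $\prod_l\ell_{j_l}\ge\ell_j$ when $j=\sum_lj_l$. Thus $\prod_lY_{j_l}$ has eigenvalue at least $1$ on degree $j$. By the Schur product theorem, $\Theta-\prod_l\hat K_l(j_l)Y_{j_l}$ is positive semidefinite. Therefore $\hat\Theta(j)\ge\prod_l\hat K_l(j_l)$.

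A product of harmonics of degrees $j_1,\dots,j_m$ is a sum of harmonics of degrees $j,j-2,\dots$, so the claim follows. ∎

## A.2 PROOF OF THEOREM 1

By Lemma 1 and $\lambda\ge1$, we have $\min_f\{nR_n(f)+\|f\|_\Theta^2\}\le\min_V\mathcal L_\lambda(V)$. Lemma 2 gives the first inequality.

Let $J_j$ be the minimum of $\mathcal L_\lambda$ on the first $j$ samples, with $J_0=0$. Using the minimizer for $j$ samples as a candidate for $j+1$ gives

$$J_{j+1}\le J_j+(y_{j+1}-\hat f_j(x_{j+1}))^2 .$$

Take expectations and sum over $j<n$. ∎

## A.3 PROOF OF THEOREM 2

Let $V^t$ be obtained from $V$ by applying the spectral projection of $\Sigma_l$ onto $[t,\infty)$ to every entry of every $V_l$.

**Lemma 5** *Suppose $S_l\preceq2n\Sigma_l+\beta I$ for all $l$. Then every stationary point $V$ of $\mathcal L_\lambda$ satisfies, for all $t>0$,*

$$\|f_V-f_{V^t}\|_\Theta\le\frac m\lambda\sqrt{nR_n(f_V)\,(2nt+\beta)} .$$

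**Proof of Lemma 5**

If $\rho(V)=0$, both functions vanish. Otherwise put $U_l=V_l-V_l^t$ and $q_l=\rho(V)\|U_l\|/\|V_l\|$. Let $g_l$ be the output of $V$ with $V_l$ replaced by $U_l$. Since $\langle V_l,U_l\rangle=\|U_l\|^2$, stationarity in the direction $U_l$ reads

$$\lambda q_l^2=\sum_i(y_i-f_V(x_i))\,g_l(x_i).$$

Because $\|V_j(x)\|_F\le\|V_j\|$, we have $|g_l(x)|\le\|U_l(x)\|_F\,\rho(V)/\|V_l\|$. Each entry $u$ of $U_l$ satisfies $\sum_iu(x_i)^2=\langle u,S_lu\rangle\le(2nt+\beta)\|u\|^2$. Hence $\sum_ig_l(x_i)^2\le(2nt+\beta)q_l^2$, and Cauchy–Schwarz gives

$$\lambda q_l\le\sqrt{nR_n(f_V)(2nt+\beta)} .$$

Truncating one layer at a time writes $f_V-f_{V^t}$ as a sum of $m$ networks, the $l$-th of which has $\rho\le q_l$. Apply Lemma 1. ∎

**Proof of Theorem 2**

Apply Lemma 3 to each $K_l$ with $\delta=1/(4mn)$, and fix a sample on which all $m$ events hold. Fix a stationary point $V$ and write

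$$f=f_V,\qquad f^t=f_{V^t},\qquad D=\sqrt{R_n(f)}/\lambda,\qquad \nu=n^{2m/(m+1)} .$$

Let $\tau$ be the power of two in $(\frac12n^{-2/(m+1)},n^{-2/(m+1)}]$. Since $n\tau\ge n^{1/3}/2$, we have $\beta\le Cn\tau$. Lemma 5 gives

$$\|f-f^t\|_\Theta\le CDn\sqrt t\quad(t\ge\tau),\qquad\text{so}\qquad\|f-f^\tau\|_\Theta^2\le CD^2\nu. \tag{2}$$

As $\|\Sigma_l\|\le\frac12$, we have $f^1=0$. Thus $f^\tau$ is the sum of $f^t-f^{2t}$ over $t=\tau,2\tau,\dots,\frac12$. By Lemma 4, each summand lies in $\mathcal E_{t^m}(\Theta)$. It therefore equals $\Sigma^{1/2}v_t$ almost everywhere, with

$$\|v_t\|_\Theta\le t^{-m/2}\|f^t-f^{2t}\|_\Theta\le CDn\,t^{(1-m)/2}.$$

Since $m\ge2$, these bounds sum geometrically. Hence $f^\tau=\Sigma^{1/2}v$ almost everywhere, where

$$\|v\|_\Theta\le CDn\,\tau^{(1-m)/2}\le CD\nu. \tag{3}$$

Now run the fixed estimator on $M$ fresh samples. It is linear in the labels, which we split as $f^\tau(x)+(y-f^\tau(x))$. On the first part its error is $(S+I)^{-1}\Sigma^{1/2}v$, with $S$ formed from the fresh inputs. This has $L^2$ norm at most $Z_M\|v\|_\Theta$. On the second part we apply Lemma 2 with the candidate $f-f^\tau$. Minkowski's inequality, (2), (3) and Lemma 3 give

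$$\sqrt{\bar\epsilon_M}\le\frac54\sqrt{R(f)}+CD\Big(\sqrt{\frac\nu M}+\frac{\nu\log M}M\Big).$$

If $M\ge C'\nu\log n$ with $C'$ large, the last term is at most $D/\sqrt5$. The inequality $(p+q)^2\le\frac54p^2+5q^2$ now gives (1).

For the final claim, let $V$ be the chosen minimizer, and let $V'$ be the one for an independent sample of size $n$. The penalties in $\mathbb E\mathcal L_\lambda(V)\le\mathbb E\mathcal L_\lambda(V')$ have equal expectations, which are finite since $\lambda\rho(V)^2\le\sum_iy_i^2$. So

$$\mathbb ER_n(\hat f_n)\le\epsilon_n. \tag{4}$$

Integrating (1) over an event of probability at least $\frac34$ gives $\frac34\bar\epsilon_M\le3\epsilon_n$. ∎

## A.4 A FAST RATE FOR THE ADAPTIVE ESTIMATOR

For any $\mu$ and $\Lambda\in L^2(\mu)$, let $\Gamma=\mathbb E[\Lambda(x)\Phi(x)]$. Let $u=u_1\otimes\cdots\otimes u_m$, with unit vectors $u_l$, maximize $\langle\Gamma,u\rangle$, and call the maximum $\sigma$. It exists because $\Gamma$ is a norm limit of finitely supported tensors, so the objective is weakly continuous on the product of unit balls. Optimality in the $l$-th factor gives

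$$\langle\Gamma,u_1\otimes\cdots\otimes h\otimes\cdots\otimes u_m\rangle=\sigma\langle u_l,h\rangle\quad\text{for all }h. \tag{5}$$

If $\Gamma$ has nonnegative coordinates, we take absolute values so that the $u_l$ do too.

**Lemma 6** *Suppose $0<\|\Gamma\|^2\le\frac{17}{16}\sigma^2$. Then every unit product tensor $v$ satisfies*

$$2\langle\Gamma,v\rangle/\sigma\le1+\langle u,v\rangle. \tag{6}$$

*If the labels are given by $f^\circ=\langle u,\Phi(\cdot)\rangle$, then for $\lambda\ge1$ and $n\ge2$,*

$$\epsilon_n\le C\,\frac{\lambda^2\|\Lambda\|_2^2}{\sigma^2}\cdot\frac{(\log n)^2}{n^2}.$$

**Proof of Lemma 6**

Write $v_l=\cos\vartheta_l\,u_l+\sin\vartheta_l\,u_l^\perp$, with $u_l^\perp$ a unit vector orthogonal to $u_l$, and let $\omega=\langle u,v\rangle$. Expand $v$ into $2^m$ orthogonal terms. By (5), $\Gamma-\sigma u$ is orthogonal to every term with at most one factor $u_l^\perp$.

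The remaining terms have total squared norm $\mathbb P(X\ge2)$, where $X$ is a sum of independent Bernoulli variables with means $\sin^2\vartheta_l$. Conditioning on the first success shows $\mathbb P(X\ge2)\le\mathbb P(X\ge1)^2=(1-\omega^2)^2$. Since $\|\Gamma-\sigma u\|\le\sigma/4$,

$$\langle\Gamma,v\rangle\le\sigma\omega+\tfrac\sigma4(1-\omega^2)\le\tfrac\sigma2(1+\omega).$$

This is (6).

Let $V$ be a minimizer, $\rho=\rho(V)$, $T$ its tensor from Lemma 1, and $\Delta=f_V-f^\circ$. Applying (6) to each product tensor in $T$ gives $2\langle\Gamma,T\rangle/\sigma\le\rho+\langle u,T\rangle$. Also $\mathbb E_x[\Lambda\Delta]=\langle\Gamma,T\rangle-\sigma$. Hence

$$\rho^2-1-\tfrac2\sigma\mathbb E_x[\Lambda\Delta]\ \ge\ \rho^2+1-\rho-\langle u,T\rangle\ \ge\ \tfrac12(\rho^2+1)-\langle u,T\rangle\ \ge\ \tfrac12\|T-u\|^2\ \ge\ \tfrac12\|\Delta\|_\Theta^2 .$$

The target is a width-one network with zero loss and penalty at most $\lambda$. So $\sum_i\Delta(x_i)^2+\lambda(\rho^2-1)\le0$, and therefore

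$$\sum_i\Delta(x_i)^2+\frac\lambda2\|\Delta\|_\Theta^2\le\frac{2\lambda}\sigma\|\Lambda\|_2\|\Delta\|_2 .$$

Since $\lambda\ge1$, the left side is at least $\|\Delta\|_2^2/(2Z_n)$. Thus $\|\Delta\|_2\le4\lambda Z_n\|\Lambda\|_2/\sigma$, and Lemma 3 finishes the proof. ∎

## A.5 PROOF OF THEOREM 3 AND COROLLARY 3.1

For $I\subseteq[d]$, let $x^I$ be the product of the coordinates in $I$, and put $\Gamma_I=d^{|I|}\,\mathbb E[x^I\Phi(x)]$. Every monomial has nonnegative mean under $\mu$, so $\Gamma_I$ has nonnegative coordinates.

If $|I|=j\le k$, then $\|x^I\|_2^2$ equals $d^{-j}$ on the cube and $1/(d(d+2)\cdots(d+2j-2))$ on the sphere. For large $d$, both lie in $[\frac12d^{-j},d^{-j}]$. These $\binom dj$ monomials are orthogonal eigenfunctions of $\Theta$ with a common eigenvalue $\theta_j$. Since the trace is at most $1$, we have $\theta_j\le1/\binom dj$. Hence

$$\|\Gamma_I\|^2=d^{2j}\theta_j\|x^I\|_2^2\le j^j. \tag{7}$$

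**Construction of the target.** Take disjoint sets $B_1,\dots,B_m\subseteq\{2,\dots,d\}$ of size $a$. Let $A_l=\{1\}\cup B_l$ and $A=\bigcup_lA_l$, so that $|A|=k$. For a small constant $\eta>0$, set

$$\Lambda=d\,x^{\{1\}}+\eta\,d^{a+1}\sum_lx^{A_l},\qquad\Gamma=\Gamma_{\{1\}}+\eta\sum_l\Gamma_{A_l}.$$

Let $f^\circ=\langle u,\Phi(\cdot)\rangle$ as in A.4. Then $\|f^\circ\|_\zeta\le1$ and $\|\Lambda\|_2^2\le Cd^{a+1}$.

**The upper bound.** Let $e=e_1\otimes\cdots\otimes e_m$, where $e_1$ is the basis vector of the monomial $x^{\{1\}}$ and the other $e_l$ are those of the constant monomial. Then $\langle e,\Phi(x)\rangle=\gamma x^{\{1\}}$, where $\gamma^2>0$ is the linear coefficient of $\Theta(z)$. So $\sigma\ge\langle\Gamma,e\rangle\ge\gamma$.

For independent inputs, $z=\langle x,x'\rangle$ is symmetric, with $\mathbb Ez^2=1/d$ and $\mathbb Ez^4\le3/d^2$. The coefficients of $\Theta$ sum to at most $1$, so

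$$\|\Gamma_{\{1\}}\|^2=d\,\mathbb E[z\,\Theta(z)]\le\gamma^2+3/d .$$

By (7), we can fix $\eta$ so that $\|\Gamma\|\le1.01\gamma$ for all large $d$. Lemma 6 then proves (i) when $\pi$ is the identity. The other cases follow because $\mu$ and the kernels are invariant under $\pi$.

**The component of degree $k$.** By (6), $\langle u,e\rangle\ge2\gamma/\sigma-1\ge\frac12$. Each $\langle u_j,e_j\rangle$ lies in $[0,1]$, so every subproduct of these numbers is at least $\frac12$.

Let $e_1'$ be the basis vector of $x^{A_1}$, and for $l\ge2$ let $e_l'$ be that of $x^{B_l}$. Let $e^{(l)}$ be $e$ with $e_l$ replaced by $e_l'$. Then $\langle e^{(l)},\Phi(x)\rangle=\gamma_lx^{A_l}$, with $\gamma_l$ independent of $d$. We have $\gamma_l>0$, because $c_{1,a+1}>0$ for odd $a$ and $c_{l,a}>0$ for $l\ge2$. By (5) and nonnegativity,

$$\sigma\langle u_l,e_l'\rangle\ge\langle\Gamma,e^{(l)}\rangle\prod_{j\ne l}\langle u_j,e_j\rangle\ge\eta\gamma_l/4 .$$

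Thus $f^\circ=\prod_l\langle u_l,\phi_l(\cdot)\rangle$ is a power series with nonnegative coefficients, and its coefficient of $x^A$ is at least $c$. The sum of the absolute values of its terms is at most $1$ on the sphere, so we may integrate term by term. This gives $\mathbb E[f^\circ(x)x^A]\ge c\|x^A\|_2^2$.

Let $\mathcal W$ be the span of the $N=\binom dk$ monomials $x^I$ with $|I|=k$. We have shown that the projection $h$ of $f^\circ$ onto $\mathcal W$ satisfies $\|h\|_2^2\ge cd^{-k}$.

**The lower bound.** For uniformly random $\pi$, the projection of $f^\circ\circ\pi$ onto $\mathcal W$ is $h\circ\pi$. Its second moment operator is $(\|h\|_2^2/N)I_{\mathcal W}$, since random signs cancel the off-diagonal entries and permutations equalize the diagonal.

A kernel method with $M\le N/2$ samples outputs a function in a space $E$ of dimension at most $M$ that is independent of $\pi$. Outputs outside $L^2(\mu)$ have infinite risk, so we may assume $E\subset L^2(\mu)$. Projecting onto $\mathcal W$,

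$$\mathbb E_\pi\operatorname{dist}(f^\circ\circ\pi,E)^2\ge\mathbb E_\pi\operatorname{dist}(h\circ\pi,P_{\mathcal W}E)^2\ge\Big(1-\frac MN\Big)\|h\|_2^2\ge cd^{-k}.$$

This proves (ii). ∎

**Proof of Corollary 3.1**

Let $c$ be the constant in Theorem 3. By Theorem 2 at depth $m'$, ridge regression with $K_1\cdots K_{m'}$ and $M=\lceil Cn^{2m'/(m'+1)}\log n\rceil$ samples has expected risk at most $\frac45cd^{-k}$ on $f^\circ$. By invariance, it has the same expected risk on every $f^\circ\circ\pi$. Theorem 3(ii) forces $M>\frac12\binom dk$. Solving for $n$ gives the claim. ∎

## A.6 PROOF OF THEOREM 4

(i) Stationarity in the direction $V_1$, together with $|f_V|\le\rho(V)$, gives

$$\lambda\rho(V)^2=\sum_i(y_i-f_V(x_i))f_V(x_i)\le n\sqrt{R_n(f_V)}\,\rho(V).$$

By Lemma 1, $\|f_V\|_\Theta^2\le n^2R_n(f_V)/\lambda^2$. Lemma 2 with the candidate $f_V$ gives (1) for $M\ge2n^2$. Taking expectations and using (4) gives $\bar\epsilon_M\le3\epsilon_n$.

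(ii) Fix distinct unit vectors $p,q\in\mathbb R^3$ with positive coordinates. Consider the three tensors

$$\Gamma\in\{\Phi(p),\ \Phi(q),\ \Phi(p)+\Phi(q)\}.$$

Each has $\sigma\ge2^{-m/2}$. The first two satisfy $\|\Gamma\|=\sigma$. For the third, $\|\Gamma\|/\sigma\to1$ as $q\to p$, so we can fix $q$ such that all three meet the hypothesis of Lemma 6.

The first two targets are multiples of $\Theta(p,\cdot)$ and $\Theta(q,\cdot)$. By (5), the third is

$$\prod_l\big(b_lK_l(p,\cdot)+b_l'K_l(q,\cdot)\big),\qquad b_l=\sigma^{-1}\prod_{j\ne l}\langle u_j,\phi_j(p)\rangle,$$

with $b_l'$ defined likewise from $q$. Each $u_j$ is a nonzero nonnegative combination of $\phi_j(p)$ and $\phi_j(q)$, and $K_j(p,q)>0$. So all $b_l,b_l'$ are positive.

As a power series in $z_1=\langle p,x\rangle$ and $z_2=\langle q,x\rangle$, the third target has a positive $z_1z_2$ coefficient, while the first two have no mixed terms. The pair $(z_1,z_2)$ covers a neighborhood of the origin as $x$ ranges over the sphere. Hence the three targets are linearly independent in $L^2(\mu_0)$, where $\mu_0$ is uniform on the sphere. Let $c_0>0$ be the least eigenvalue of their Gram matrix. Their squared distances to any space of dimension at most two add up to at least $c_0$.

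Now take

$$\mu=\Big(1-\frac1M\Big)\frac{\delta_p+\delta_q}2+\frac{\mu_0}M .$$

Both atoms have mass at least $\frac14$. So each $\Gamma$ equals $\mathbb E[\Lambda\Phi]$ for some $\Lambda$ supported on $\{p,q\}$ with $\|\Lambda\|_2^2\le8$, and Lemma 6 gives the bound on $\epsilon_n$.

With probability $(1-1/M)^M\ge\frac14$, all $M$ training inputs lie in $\{p,q\}$. A kernel method then outputs a function in a space of dimension at most two that does not depend on the target. Its expected risks on the three targets therefore add up to at least $c_0/(4M)$. ∎
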